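# The Price of Exchanging Summation and Minimization in Set-Based Value Functions for Input-Constrained Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set-based value function $v$ of Serry, Sivaranjani, and Liu minimizes the running cost separately over each reachable set, whereas the optimal cost $J$ must be paid along one trajectory. We ask how far apart the two can be. We consider stabilizable linear systems with a compact convex input set containing the origin in its interior, and running costs comparable to $\|x\|^p$. The ratio $J/v$ is bounded for every such input matrix and input set if and only if the state matrix does not have eigenvalues both on and outside the unit circle. In general, $J\le C(v+v^{1+rp})$, where $r$ is the size of the largest Jordan block on the unit circle. This exponent is attained, for a suitable input set, whenever two unstable eigenvalues have different moduli. For fully actuated systems that are nonexpansive in the norm bounding the input, with a quasiconvex cost that does not increase along the free motion, we prove $J\le 3.5911\ldots\,v$. For orthogonal dynamics and a Euclidean input bound, the constant is $2$. Both constants are optimal over all dimensions.

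## I. Introduction

A value function tells us which states can be driven to a target and what it costs to drive them there. The classical optimal cost answers both questions, but its Bellman equation contains a minimization over the inputs, which is inconvenient for learning.

Serry, Sivaranjani, and Liu [1] removed this minimization by working on the space of compact sets. On singletons, their value function is the classical one with summation and minimization exchanged:
$$
v(x)=\sum_{k\ge0}\min_{\pi}\alpha(\varphi_x^\pi(k))\ \le\ \inf_\pi\sum_{k\ge0}\alpha(\varphi_x^\pi(k))=J(x).
$$
Under local stabilizability, $v$ is finite exactly on the domain of stabilization (DOS), so it answers the first question. We ask whether it also answers the second: *does a bound on $v(x)$ guarantee a single trajectory of comparable cost?*

Earlier results give conditional answers. The radial condition in [1, Sec. IV] implies $v=J$. Hamilton et al. [2] observe that the minimizers for different horizons need not lie on one trajectory, and they measure this by a one-step Bellman defect. Summing the decrease inequality of [2, Thm. 3] bounds $J$, provided that the defect obeys an assumed bound. Our hypotheses concern only the system data.

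We study stabilizable linear systems with compact convex input sets containing the origin in their interior, and costs of order $\|x\|^p$. The contributions are:

(i) a bound on $J/v$ over the whole DOS, showing that the ratio can be large only near the boundary (Theorem 5);

(ii) a characterization of the state matrices for which the ratio is bounded for all input matrices and input sets (Theorem 7), and the exact worst-case exponent when there are two distinct unstable moduli (Theorem 8);

(iii) optimal dimension-free constants for fully actuated nonexpansive systems with quasiconvex costs that do not increase along the free motion (Theorems 9–11).

Several ingredients come from elsewhere. The description of the DOS through the unstable subsystem and its extremal inputs is classical; see [3]. The constant $3.5911\ldots$ arises in the minimum latency problem, where separately optimized routes are joined at geometrically growing scales [4], [5]. Theorem 9 adapts that idea, using a convex average over scales. The identity behind Theorem 10 is a discrete relative of the fact that the identity minus the Hardy averaging operator is an isometry [6].

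Section II collects preliminaries, and Section III formulates the problem. Section IV compares the value functions, and Section V derives the dimension-free constants. Section VI gives a three-dimensional example, and Section VII concludes.

## II. Notation and preliminaries

The letters $c,C$ denote positive constants that may change from line to line. Unless indicated otherwise, they depend only on the system and the cost. We write $f\asymp g$ if $cg\le f\le Cg$. A function is *quasiconvex* if its sublevel sets are convex. The forward difference is $\Delta\eta(t)=\eta(t+1)-\eta(t)$. For smooth $\eta$, we have $|\Delta^i\eta(t)|\le\sup_{[t,t+i]}|\eta^{(i)}|$.

**Lemma 1.** *For each $d$ there is $c_d>0$ with the following property. If $P$ is a complex polynomial of degree at most $d$ and $N\ge4d+4$ is an integer, then at least half of the integers $k\in[0,N)$ satisfy*
$$
|P(k)|\ge c_d\max_{0\le i\le d}N^i|\Delta^iP(0)|.
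$$

*Proof.* Let $M$ be a median of these $N$ values $|P(k)|$. Among the integers with $|P(k)|\le M$, choose $d+1$ at mutual distances at least $N/(4d+4)$. Lagrange interpolation gives $|P^{(i)}|\le C_dMN^{-i}$ on $[0,N]$. Hence $N^i|\Delta^iP(0)|\le C_dM$. ∎

## III. Problem formulation

Consider the system
$$
x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in U\subset\mathbb R^m,
$$
with target $\{0\}$. Let $\varphi_x^\pi$ be the trajectory from $x$ under the input signal $\pi$, and let $\mathcal R(X,k)$ be the set reachable from $X$ in exactly $k$ steps.

**Assumption 1.** The pair $(A,B)$ is stabilizable. The set $U$ is compact and convex, with $0\in\operatorname{int}U$. The running cost $\alpha$ is continuous, and $\alpha(x)\asymp\|x\|^p$ for some $p>0$.

This assumption holds throughout. The DOS $\mathcal D$ is the set of states from which some trajectory converges to $0$. The value function of [1] is $\mathcal V(X)=\sum_{k\ge0}\min_{\mathcal R(X,k)}\alpha$. We set
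$$
m_k(x)=\min_{\mathcal R(\{x\},k)}\alpha,\qquad v(x)=\mathcal V(\{x\})=\sum_{k\ge0}m_k(x),\qquad J(x)=\inf_\pi\sum_{k\ge0}\alpha(\varphi_x^\pi(k)).
$$
Our objective is to bound $J$ in terms of $v$ on $\mathcal D$.

Decompose $\mathbb R^n=E_s\oplus E_c\oplus E_u$ according to the eigenvalues of modulus less than, equal to, and greater than one. Write $x=x^s+x^c+x^u$, and let $A_s,A_c,A_u$ be the restrictions of $A$. Fix $\theta\in(0,1)$ with $\|A_s^k\|,\|A_u^{-k}\|\le C\theta^k$.

Let $r$ be the size of the largest complex Jordan block of $A_c$, with $r=0$ if $E_c=\{0\}$. Closeness to the boundary of the DOS is measured by
$$
\ell(x)=1+\max\{0,\,-\log\operatorname{dist}(x,\partial\mathcal D)\},
$$
with $\ell\equiv1$ if $\mathcal D=\mathbb R^n$.

Choose a Jordan basis for $A_c$ whose chains are real for real eigenvalues and occur in conjugate pairs otherwise. Normalize each chain $e_1,\dots,e_d$, with eigenvalue $\lambda$, so that $Ae_j=\lambda(e_j+e_{j+1})$, where $e_{d+1}=0$. If $x$ has coordinates $y_1,\dots,y_d$ along this chain, define
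$$
h(x)=\max_j|y_j|^{1/j},\qquad P_x(t)=\sum_{j=1}^d\binom{t}{d-j}y_j .
$$
Since the inputs are bounded, the $j$-th coordinate of every trajectory from $x$ satisfies
$$
|y_j(k)-\lambda^k\Delta^{d-j}P_x(k)|\le Ck^j. \tag{1}
$$
Conversely, any scalar function $\eta$ generates a sequence
$$
\xi_k[\eta]=\operatorname{Re}\Big(\lambda^k\sum_{j=1}^d\Delta^{d-j}\eta(k)\,e_j\Big),\qquad
\xi_{k+1}[\eta]-A\xi_k[\eta]=\operatorname{Re}\big(\lambda^{k+1}\Delta^d\eta(k)\,e_1\big). \tag{2}
$$
Indexing the chains by $i$, we put
$$
\Theta(x)=\|x\|^p+\sum_ih_i(x)^{1+d_ip}.
$$
Finally, $\tau(x)\in\mathbb Z_+\cup\{\infty\}$ is the least number of steps in which the unstable component $x^u$ can be steered to zero.

## IV. Comparison of the Value Functions

Replacing $\alpha$ by a comparable cost changes $v$ and $J$ by bounded factors. In this section we therefore take $\alpha(x)=\|x\|^p$, for an inner product that makes $E_s,E_c,E_u$ orthogonal.

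### A. Bounds on the whole DOS

**Lemma 2 (Lower bounds on $v$).** *For all $x$, we have $\Theta(x)\le Cv(x)$ and $\tau(x)\le n+Cv(x)$.*

*Proof.* Clearly $v(x)\ge m_0(x)=\|x\|^p$. Fix a chain of length $d$, write $h=h(x)$, and choose $j$ with $|y_j|=h^j$. Let $N=\lfloor\varepsilon h\rfloor$, with $\varepsilon\in(0,1)$ to be fixed.

Suppose that $N\ge4d+4$. Since $\Delta^{d-j}P_x(0)=y_j$, Lemma 1 gives
$$
|P_x(k)|\ge c_dN^{d-j}h^j\ge c_dN^d/\varepsilon
$$
for at least half of the times $k<N$. Fix $\varepsilon$ so small that, by (1), every trajectory has $|y_d(k)|\ge N^d$ at these times. Then $v(x)\ge cN^{1+dp}\ge ch^{1+dp}$.

If $N<4d+4$, then $h$ is bounded, and $h^{1+dp}\le Ch^{jp}\le C\|x\|^p$. This proves the first bound.

Stabilizability makes the unstable subsystem controllable. Hence there is $\varepsilon_0>0$ such that $\|y\|\le\varepsilon_0$ implies $\tau(y)\le n$. Consequently $m_k(x)>\varepsilon_0^p$ for all $k<\tau(x)-n$, which proves the second bound. ∎

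**Lemma 3 (Upper bound on $J$).** *For all $x$, we have $J(x)\le C\big(1+\Theta(x)+\tau(x)^{1+rp}\big)$. Near the origin, $J(x)\le C\|x\|^p$.*

*Proof.* Choose $K$ such that $A+BK$ is Schur stable. The feedback $u=Kx$ gives the local bound.

**Case 1: $x^u=0$.** Fix a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For each chain, let
$$
H=M(1+h(x)),\qquad \eta(t)=\chi(t/H)P_x(t),
$$
where $M\ge2n$ will be fixed below. Since $|y_j|\le H^j/M$, the Leibniz rule gives
$$
|\eta^{(i)}(t)|\le CH^{d-i}/M,\qquad t\ge0,\quad 0\le i\le d,
$$
with $C$ independent of $M$. Thus $\xi_k[\eta]$ has norm at most $CH^d$ and vanishes for $k\ge H$.

Let $\xi_k$ be $A^kx^s$ plus the sum of these sequences over all chains. Then $\xi_0=x$. By (2), $w_k=\xi_{k+1}-A\xi_k$ has norm at most $C/M$, and it vanishes once $k$ exceeds every $H$.

Apply $u_k=K(x_k-\xi_k)$. The tracking error starts at zero and satisfies
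$$
x_{k+1}-\xi_{k+1}=(A+BK)(x_k-\xi_k)-w_k.
$$
It is therefore at most $C/M$, and it decays geometrically once $w_k$ vanishes. Fix $M$ so large that $u_k\in U$ for all $k$. Summing the costs gives $J(x)\le C(1+\Theta(x))$.

**Case 2: $1\le\tau=\tau(x)<\infty$.** First steer $x^u$ to zero in $\tau$ steps. During this time, $x_k^u=-\sum_{j=k}^{\tau-1}A_u^{k-j-1}(Bu_j)^u$ is bounded by a constant. Together with (1), this gives, for $k\le\tau$,
$$
h_i(x_k)\le C(h_i(x)+\tau),\qquad
\|x_k\|\le C\Big(1+\theta^k\|x\|+\sum_i(h_i(x)+\tau)^{d_i}\Big).
$$
Both the cost of these steps and $\Theta(x_\tau)$ are thus at most $C(\Theta(x)+\tau^{1+rp})$. Now apply Case 1 to $x_\tau$. ∎

**Lemma 4.** *We have $\mathcal D=\{x:\tau(x)<\infty\}$, and $\ell\asymp1+\tau$ on $\mathcal D$.*

*Proof.* A trajectory converging to zero reaches a state with $\tau\le n$. Conversely, $\tau(x)<\infty$ implies $J(x)<\infty$ by Lemma 3, and hence $x\in\mathcal D$. If $E_u=\{0\}$, nothing remains to be proved.

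Otherwise, define the compact convex sets
$$
\mathcal C_k=-\sum_{j<k}A_u^{-j-1}(BU)^u,\qquad \mathcal C=-\sum_{j\ge0}A_u^{-j-1}(BU)^u.
$$
Then $\mathcal C=\mathcal C_k+A_u^{-k}\mathcal C$, and $\tau(x)\le k$ means $x^u\in\mathcal C_k$. The set $A_u^{-k}\mathcal C$ contains the ball of radius $c\|A_u\|^{-k}$ about the origin of $E_u$, and it lies in the ball of radius $C\theta^k$.

Hence every point of $\mathcal C_k$ is at distance at least $c\|A_u\|^{-k}$ from $\partial\mathcal C$. Conversely, suppose that $z\in\mathcal C$ is at distance at least $C\theta^k$ from $\partial\mathcal C$. Then $z+A_u^{-k}\mathcal C\subseteq\mathcal C_k+A_u^{-k}\mathcal C$, and comparing support functions gives $z\in\mathcal C_k$. Therefore $\mathcal D=\{x:x^u\in\operatorname{int}\mathcal C\}$ and $\ell\asymp1+\tau$. ∎

**Theorem 5 (Comparison).** *Under Assumption 1, there is $C>0$ such that every $x\in\mathcal D$ satisfies*
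$$
v(x)\le J(x)\le C\,\ell(x)^{rp}\,v(x)\qquad\text{and}\qquad J(x)\le C\big(v(x)+v(x)^{1+rp}\big).
$$

*Proof.* In a neighborhood of the origin, $J\le C\|x\|^p\le Cv$. Outside this neighborhood $v\ge c$, so Lemma 2 gives $1+\tau\le Cv$. By Lemmas 2 and 3,
$$
J\le C\big(v+(1+\tau)^{1+rp}\big)\le C(1+\tau)^{rp}v.
$$
Now use either $1+\tau\le C\ell$ or $1+\tau\le Cv$. ∎

In particular, $J/v$ is bounded on every subset of $\mathcal D\setminus\{0\}$ at positive distance from $\partial\mathcal D$, even an unbounded one.

### B. When the ratio is bounded

Near $\partial\mathcal D$, the unstable modes dictate part of the input for a long time. To quantify this, fix a nonzero $\zeta\in E_u$ and put
$$
\zeta_k=(A_u^{-k-1})^\top\zeta,\qquad \nu_k=\frac{\zeta_k}{\|\zeta_k\|},\qquad z_T=-\sum_{k<T}A_u^{-k-1}\nu_k .
$$
For $B=I$, the *nominal* unstable inputs $u_k^u=\nu_k$ steer $z_T$ to zero at time $T$. The unstable states along the way are bounded independently of $T$.

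**Lemma 6 (Forced inputs).** *Let $B=I$, and suppose that $\|u^u\|\le1$ for all $u\in U$. If $x^u=z_T$, then every input signal of finite cost from $x$ satisfies*
$$
0\le1-\langle\nu_k,u_k^u\rangle\le C\theta^{T-k},\qquad k<T.
$$

*Proof.* A trajectory of finite cost is bounded, so $z_T=-\sum_{j\ge0}A_u^{-j-1}u_j^u$. Pairing with $\zeta$ gives, for each $k<T$,
$$
\sum_{j<T}\|\zeta_j\|\big(1-\langle\nu_j,u_j^u\rangle\big)=\sum_{j\ge T}\langle\zeta_j,u_j^u\rangle\le\sum_{j\ge T}\|\zeta_j\|\le C\theta^{T-k}\|\zeta_k\|.
$$
All terms on the left are nonnegative. ∎

**Theorem 7 (Spectral dichotomy).** *Fix $A\in\mathbb R^{n\times n}$ and $p>0$. The following are equivalent.*

1. *For all $B$, $U$, and $\alpha$ satisfying Assumption 1, the ratio $J/v$ is bounded on $\mathcal D\setminus\{0\}$.*
2. *The matrix $A$ has no eigenvalue of modulus one, or it has no eigenvalue of modulus greater than one.*

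*Proof.* **(2 ⇒ 1)** Either $r=0$ or $\ell\equiv1$, so Theorem 5 applies.

**(1 ⇒ 2)** Suppose that $E_c$ and $E_u$ are both nontrivial. Choose an invariant subspace $E_0\subseteq E_c$ spanned by the real and imaginary parts of an eigenvector. We may choose the inner product so that $A$ is an isometry on $E_0$.

The function
$$
g(t)=\frac1{2-\log t},\qquad g(0)=0,
$$
is continuous, increasing, and concave on $[0,1]$. Take $B=I$. Write $u=u^u+w+w'$, with $w\in E_0$ and $w'\perp E_u\oplus E_0$, and let
$$
U=\big\{u:\ \|u^u\|\le1,\ \ \|w\|\le g(1-\|u^u\|),\ \ \|w'\|\le1-\|u^u\|\big\}.
$$
This set satisfies Assumption 1. Consider $x=z_T+y$, where $y\in E_0$ has norm $L$. The constants $C_1,C_2$ below are independent of $L$ and $T$.

*Lower bound on $J$.* Let $T$ be large. By Lemma 6, every input signal of finite cost has $1-\|u_k^u\|\le C\theta^{T/2}$ for $k\le T/2$. At these times,
$$
\|w_k\|\le C/T,\qquad \|w_k'\|\le C\theta^{T/2}.
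$$
The powers of $A$ are isometries on $E_0$ and grow at most polynomially on $E_s\oplus E_c$. Hence $\|x_k^c-A^ky\|\le C_1$ for $k\le T/2$. For $L>C_1$, it follows that
$$
J(x)\ge\tfrac T2(L-C_1)^p.
$$

*Upper bound on $v$.* Put $t_i=(2\|A\|)^{-i}$. For a horizon $k\le T$, use
$$
u_j=(1-t_{k-j})\nu_j+w_j,\qquad w_j\in E_0,\quad \|w_j\|\le g(t_{k-j}),\quad j<k.
$$
At time $k$, the unstable state differs from the nominal one by at most $\sum_{i\ge1}\|A\|^{i-1}t_i\le1$. The inputs $w_j$ can displace the state at time $k$ by any vector in $E_0$ of norm at most $\sum_{i=1}^kg(t_i)$.

This series diverges. Hence there is $k_L$, independent of $T$, such that $A^ky$ can be cancelled when $k_L\le k\le T$. For these $k$, we get $m_k(x)\le C_2$.

For $k<k_L$, the nominal input gives $m_k(x)\le(C+L)^p$. At time $T$, the nominal input reaches $A^Ty\in E_0$. Since $g(1)=1/2$, this state can be steered radially to zero in $\lceil2L\rceil$ steps. Thus $x\in\mathcal D$ and
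$$
v(x)\le C_2T+C(L).
$$

Letting $T\to\infty$ gives $\sup J/v\ge(L-C_1)^p/(2C_2)$. Since $L$ is arbitrary, the ratio is unbounded. ∎

### C. Sharpness of the exponent

For $r=0$, the exponent $1+rp$ is optimal because $v\le J$. For $r\ge1$, we use the unstable modes as a clock that switches the constraints on the remaining inputs.

**Theorem 8 (Sharp exponent).** *Suppose that $r\ge1$ and that $A$ has two eigenvalues of different moduli greater than one. For $B=I$, there are a set $U=-U$ satisfying Assumption 1 and a sequence of states in $\mathcal D$ along which*
$$
v\to\infty,\qquad J\ge c\,v^{1+rp},\qquad J\ge c\,\ell^{rp}v.
$$

*Proof.* **Step 1: separated directions.** Let $\mu_1>\mu_2>1$ be the two moduli. There are real invariant subspaces $F_1,F_2$ of $A_u^\top$, with norms $|\cdot|_1,|\cdot|_2$, on which $A_u^\top$ multiplies lengths by $\mu_1,\mu_2$. Let $\zeta$ be the sum of a unit vector from each.

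The function $\omega(f_1+f_2)=|f_1|_1/(|f_1|_1+|f_2|_2)$ is even and Lipschitz on the unit sphere of $F_1\oplus F_2$. With $q=\mu_2/\mu_1$, we have $\omega(\nu_k)=q^{k+1}/(1+q^{k+1})$. Consequently, for some $\varrho\in(0,1)$,
$$
\|\nu_k\pm\nu_j\|\ge\varrho^{k+1}\qquad(j\ne k). \tag{3}
$$

**Step 2: time-varying constraints on $E_c$.** Fix a chain of length $r$, with eigenvalue $\lambda$, and put $g_k=\operatorname{Re}(\lambda^{k+1}e_1)$. Call $[S,2S)$ a *window* if $S\ge4r$ is a power of $4$. Let $G_k=\{\varepsilon g_k\}$ if $k$ lies in a window, and let $G_k$ be the unit ball of $E_c$ otherwise.

We claim that, for small $\varepsilon>0$ and every $k$, some inputs $u_j^c\in G_j$, $j<k$, lead from $x_0^c=0$ to $x_k^c=0$. We argue by induction on $k$. If $k-1$ lies in no window, append a zero input.

Otherwise, $S<k\le2S$ for some window. Reach zero at time $S/2$ by the induction hypothesis. Then follow the sequence (2) generated by
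$$
\eta(t)=\varepsilon\,\psi(t/S)\binom{t-k}{r},
$$
where $\psi$ is a fixed smooth function equal to $0$ on $(-\infty,3/4]$ and to $1$ on $[1,\infty)$. This sequence vanishes at times $S/2$ and $k$. For $j\ge S$, its input is $\varepsilon g_j$. The interval $[S/2,S)$ meets no window, and there the input has norm at most $C\varepsilon$ by the Leibniz rule, uniformly in $S$ and $k$. Choosing $\varepsilon$ so that all these inputs have norm at most $1$ proves the claim.

**Step 3: the input set.** Let $U$ be the closed convex hull of the ball of radius $1/2$ and the sets $\pm(\nu_k+G_k)$, $k\ge0$. For $k$ in a window, every $u\in U$ satisfies
$$
\|u^c-\varepsilon g_k\|\le4\varrho^{-2k-2}\big(1-\langle\nu_k,u^u\rangle\big). \tag{4}
$$
By convexity and continuity, it suffices to check this on the generating sets. At $\nu_k+\varepsilon g_k$, both sides vanish. At every other generating point, the left side is at most $2$, and $1-\langle\nu_k,u^u\rangle\ge\varrho^{2k+2}/2$ by (3) or directly.

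**Step 4: the two costs.** Fix an integer $M>2$ with $\varrho^{-4}\theta^{M-2}\le1/2$. For a window $[S,2S)$, take $T=MS$ and $x=z_T$.

Combining the nominal unstable inputs with Step 2 gives $m_k(x)\le C$ for $k<T$, and $m_k(x)=0$ for $k\ge T$. Thus $v(x)\le CS$. Lemma 4 also gives $\ell(x)\le CS$.

By Lemma 6 and (4), every input signal of finite cost satisfies
$$
\|u_k^c-\varepsilon g_k\|\le C2^{-S},\qquad S\le k<2S.
$$
On this window, the last coordinate along the chain is therefore
$$
y_r(k)=\lambda^kQ(k-S)+O(S^r2^{-S}).
$$
Here $Q$ is a polynomial of degree $r$, with $\Delta^rQ=\varepsilon$ for real $\lambda$ and $\Delta^rQ=\varepsilon/2$ otherwise. Whatever its lower coefficients are, Lemma 1 gives $|y_r(k)|\ge cS^r$ on half of the window when $S$ is large.

Hence $J(x)\ge cS^{1+rp}$, which proves both inequalities. Theorem 5 then shows that $v(x)\to\infty$ as $S\to\infty$. ∎

## V. Dimension-Free Constants

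The constant in Theorem 5 depends on the system. We now treat a class in which it does not.

**Assumption 2.** We have $B=I$, the set $U$ is the unit ball of a norm, and $AU\subseteq U$. The cost $\alpha$ is quasiconvex, and $\alpha(Ax)\le\alpha(x)$ for all $x$.

Under this assumption, $m_k(x)$ is nonincreasing in $k$. Let $\kappa=3.5911\ldots$ be the root of
$$
\kappa\log\kappa=\kappa+1.
$$

### A. Upper bounds

**Theorem 9 (General norms).** *Under Assumptions 1 and 2, every $x$ admits a trajectory with*
$$
\alpha(x_k)\le m_{\lfloor(k+1)/\kappa\rfloor}(x)\qquad\text{for all }k\ge0.
$$
*Consequently, $J\le\kappa v$.*

*Proof.* Let $y_j$ minimize $\alpha$ on $\mathcal R(\{x\},j)$. Since $AU\subseteq U$, we can write $y_j=A^jx+q_j$ with $q_j\in jU$. Define
$$
x_k=\frac1{\log\kappa}\int_{(k+1)/\kappa}^{k+1}A^{k-\lfloor s\rfloor}y_{\lfloor s\rfloor}\,\frac{ds}{s}.
$$
This is a convex combination, and $x_0=x$. The bound on $\alpha(x_k)$ follows from Assumption 2.

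We check admissibility. For $k\ge1$, the terms $A^kx$ cancel in the difference, leaving
$$
x_k-Ax_{k-1}=\frac1{\log\kappa}\left(\int_k^{k+1}-\int_{k/\kappa}^{(k+1)/\kappa}\right)\frac{A^{k-\lfloor s\rfloor}q_{\lfloor s\rfloor}}{s}\,ds.
$$
The integrand lies in $U=-U$. The right side therefore lies in $\frac{1+1/\kappa}{\log\kappa}U=U$.

Finally, fix $t>0$ and let $N$ be the number of indices $j$ with $m_j(x)>t$. Then $\alpha(x_k)>t$ requires $k+1<\kappa N$, which holds for at most $\kappa N$ indices $k$. Integrating over $t$ gives $\sum_k\alpha(x_k)\le\kappa v(x)$. ∎

**Theorem 10 (Euclidean norm).** *If, in addition, $U$ is the Euclidean unit ball and $A$ is orthogonal, then $J\le2v$.*

*Proof.* A subsequence of the positive powers of $A$ converges to $I$, so $\alpha\circ A=\alpha$. Replacing $x_k$ by $A^{-k}x_k$, we may assume $A=I$.

Let $x\ne0$ and $N=\lceil\|x\|\rceil$, and write $m_k=m_k(x)$ and $v=v(x)$. Then $m_{N-1}>m_N=0$. Choose $q_k$ with $\|q_k\|\le k$ and $\alpha(x+q_k)=m_k$. Define the increasing sequence
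$$
\sigma_0=0,\qquad \sigma_k=\frac{2k-1}{m_{k-1}+m_k}\quad(1\le k\le N),
$$
and set $1/\sigma_{N+1}=0$. Starting from $\gamma_N=q_N=-x$, define backward
$$
\gamma_k=\frac{\sigma_k}{\sigma_{k+1}}\gamma_{k+1}+\Big(1-\frac{\sigma_k}{\sigma_{k+1}}\Big)q_k,\qquad 0\le k<N.
$$
Then $\gamma_0=0$ and $\gamma_k\in\operatorname{conv}\{q_k,\dots,q_N\}$. By quasiconvexity, $\alpha\le m_{k-1}$ on the segment $x+[\gamma_{k-1},\gamma_k]$.

Traverse this polygon at unit speed, sample it at integer times, and stay at the origin on arrival. This is an admissible trajectory. Since the bounds $m_{k-1}$ are nonincreasing, comparing the sum with an integral gives
$$
J(x)\le m_0+\sum_{k=1}^Nm_{k-1}\|\gamma_k-\gamma_{k-1}\|. \tag{5}
$$

For $1\le k<N$, expanding the squared norm of the convex combination defining $\gamma_k$ yields
$$
\frac{\|\gamma_{k+1}-\gamma_k\|^2}{\sigma_{k+1}-\sigma_k}
=\frac{\|\gamma_{k+1}\|^2}{\sigma_{k+1}}-\frac{\|\gamma_k\|^2}{\sigma_k}+\Big(\frac1{\sigma_k}-\frac1{\sigma_{k+1}}\Big)\|q_k\|^2.
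$$
Summing these identities and using $\|q_k\|\le k$, we obtain
$$
\sum_{k=1}^N\frac{\|\gamma_k-\gamma_{k-1}\|^2}{\sigma_k-\sigma_{k-1}}
=\sum_{k=1}^N\Big(\frac1{\sigma_k}-\frac1{\sigma_{k+1}}\Big)\|q_k\|^2
\le\sum_{k=1}^N\frac{2k-1}{\sigma_k}=2v-m_0.
$$
Summation by parts also gives
$$
\sum_{k=1}^Nm_{k-1}^2(\sigma_k-\sigma_{k-1})=\sum_{k=1}^N(2k-1)(m_{k-1}-m_k)=2v-m_0.
$$
By the Cauchy–Schwarz inequality, the sum in (5) is at most $2v-m_0$. ∎

### B. Optimality

**Theorem 11.** *Fix $p>0$ and take $A=B=I$. The supremum of $J(x)/v(x)$, over all dimensions, all quasiconvex costs satisfying Assumption 1, and all $x\ne0$, equals $\kappa$ for $U=[-1,1]^n$. It equals $2$ for the Euclidean unit ball.*

*Proof.* Theorems 9 and 10 give the upper bounds. Let $\|\cdot\|$ be the norm with unit ball $U$, and let $\|\cdot\|_*$ be its dual.

Suppose we are given numbers $0=t_0<\dots<t_N$ and $b_1>\dots>b_{N+1}=0$. Suppose also that we have vectors with $\|q_j\|\le t_j$ for $0\le j\le N$, and $\|f_j\|_*\le b_j$ for $1\le j\le N+1$. We claim that the supremum is at least
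$$
\frac{\sum_{j=1}^N\min_{i\ge j}\langle f_j-f_{j+1},q_i\rangle}{\sum_{j=1}^Nb_j(t_j-t_{j-1})}. \tag{6}
$$

For $M>0$, set
$$
x=-Mq_N,\qquad Q_j=x+M\operatorname{conv}\{q_j,\dots,q_N\},\qquad
\alpha(y)=\min_{0\le j\le N}\max\{b_{j+1},\operatorname{dist}(y,Q_j)^p\}.
$$
The sets $Q_j$ are nested, with $Q_N=\{0\}$. Each sublevel set $\{\alpha\le s\}$ has the form $Q_j+s^{1/p}U$, so $\alpha$ is quasiconvex. It is continuous, positive off the origin, equal to $\|y\|^p$ near the origin, and asymptotic to $\|y\|^p$ at infinity. Hence it satisfies Assumption 1.

Since $m_k(x)\le b_{j+1}$ for $k\ge Mt_j$, we have
$$
v(x)\le b_1+M\sum_jb_j(t_j-t_{j-1}).
$$

Along any trajectory of finite cost, let $k_j$ be the first time at which $\alpha<b_j$, and put $k_0=0$. Then $x_{k_j}$ is within $b_1^{1/p}$ of $Q_j$. The cost is at least
$$
\sum_jb_j(k_j-k_{j-1})\ge\sum_j\langle f_j,x_{k_j}-x_{k_{j-1}}\rangle=\sum_j\langle f_j-f_{j+1},x_{k_j}-x\rangle.
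$$
This is at least $M$ times the numerator of (6), minus a constant independent of $M$. Letting $M\to\infty$ proves the claim.

We apply (6) in $\mathbb R^N$, with standard basis $\mathbf e_1,\dots,\mathbf e_N$.

**Case 1: the ball.** For $1\le j\le N$, take
$$
q_j=\sum_{i\le j}\mathbf e_i,\qquad t_j=\sqrt j,\qquad f_j=\sum_{i=j}^N\frac{\mathbf e_i}{i},\qquad b_j=(j-\tfrac12)^{-1/2}.
$$
The norm conditions hold because $\sum_{i\ge j}i^{-2}\le(j-\frac12)^{-1}$. The numerator of (6) is $\sum_{j\le N}1/j$, and the denominator is $\frac12\log N+O(1)$. The ratio tends to $2$.

**Case 2: the box.** For $1\le j\le N$, take $t_j=j+1$, $b_j=1/j$, and $f_j=\mathbf e_j/j$. For $i\ge1$, let
$$
q_i=\sum_{j\le\min\{i+1,N\}}j\Big(\kappa\log\frac{i+1}{j}-1\Big)\mathbf e_j.
$$
The function $\kappa\log s-s$ has maximum $1$, attained at $s=\kappa$. Thus $|\kappa\log s-1|\le s$ for $s\ge1$, and so $\|q_i\|_\infty\le i+1$.

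For $j\le i$ and $j<N$,
$$
\langle f_j-f_{j+1},q_i\rangle=\kappa\log\frac{j+1}{j},
$$
while the term with $j=N$ is at least $-1$. The numerator of (6) is therefore at least $\kappa\log N-1$, and the denominator is $\log N+O(1)$. Letting $N\to\infty$ gives the lower bound $\kappa$. ∎

## VI. Example

The input sets in Theorems 7 and 8 were built to cover whole classes of matrices. A power-law gap already occurs with three states and a triangular input set. Consider
$$
z_1^+=3z_1+u,\qquad z_2^+=2z_2+u,\qquad y^+=y+w,
$$
with $(u,w)\in\operatorname{conv}\{(-1,2),(-1,-2),(1,1)\}$ and $\alpha(x)=\|x\|^2$. Assumption 1 holds, with $r=1$ and $p=2$.

For $T\ge5$, let $\bar u_k=-1$ for $k<T$, let $\bar u_k=1$ for $T\le k<3T$, and let $\bar u_k=0$ afterward. Start from
$$
z_1=-\sum_k3^{-k-1}\bar u_k,\qquad z_2=-\sum_k2^{-k-1}\bar u_k,\qquad y=0.
$$

Under $\bar u$, the components $z_1,z_2$ stay bounded and vanish at time $3T$. The input $w$ is free in $[-2,2]$ for the first $T$ steps and equals $1$ for the next $2T$. For each horizon $k\le3T$, the free inputs can be chosen to give $y_k=0$. Hence $v\le CT$.

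Now consider any input signal of finite cost. It satisfies
$$
\sum_k2^{-k}(\bar u_k-u_k)=\sum_k3^{-k}(\bar u_k-u_k)=0.
$$
The combination $a_k=2^{-k}\big(1-(2/3)^{k-T+1/2}\big)$ has the sign of $\bar u_k$ for $k<3T$. Therefore
$$
\sum_{k<3T}|a_k|\,|\bar u_k-u_k|=\sum_{k\ge3T}a_ku_k\le2^{1-3T}.
$$
For $T\le k<2T$, this gives $1-u_k\le6\cdot2^{-T}$, and the triangle then forces $w_k\ge1-\frac32(1-u_k)>\frac12$.

Thus $y$ rises by more than $1/2$ at each of $T$ consecutive steps, so $J\ge cT^3$. Together with Theorem 5, this gives
$$
v\asymp T,\qquad J\asymp T^3.
$$
The integrator can be placed at zero at any one chosen time, but every stabilizing trajectory makes an excursion of order $T$.

## VII. Conclusion

We compared the set-based value function with the optimal cost for linear systems under Assumption 1. The two are comparable for all input matrices and input sets exactly when marginal and unstable modes do not coexist. Otherwise, their ratio can grow near the boundary of the DOS, at most as $\ell^{rp}$. Under Assumption 2, the optimal dimension-free constant is $3.5911\ldots$, and it is $2$ for orthogonal dynamics with a Euclidean input bound.

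Two quantitative questions are not settled here. When marginal modes are present and all unstable eigenvalues share one modulus, we have shown that the ratio can be unbounded, but we have not determined the worst exponent. Also, the constants in Section V are optimal over quasiconvex costs, and smaller ones may hold for quadratic costs.
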